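# A Short Proof of Asymptotic Normality for Minimum Pseudodistance Estimators in the Single Index Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Toma and Fulga showed that, in the single index model with normal errors, every consistent solution of the minimum pseudodistance equations is asymptotically normal. We give a short, self-contained proof of this theorem, including the explicit covariance matrix, for independent and identically distributed observations and any index return with finite positive variance. Difference quotients in one real variable turn the estimating equations into an exact linear system. Its matrix converges by dominated convergence applied to a single observation. No Taylor expansion in the parameter and no uniform law of large numbers are needed. The same identity gives the influence functions along any branch of solutions that is continuous at the model.

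**Keywords:** minimum pseudodistance estimators; asymptotic normality; single index model

## 1. Introduction

The single index model describes the return of an asset by a linear regression on the return of a market index. Since a few atypical returns can distort a maximum likelihood fit, Toma and Fulga [1] proposed to estimate this regression by minimizing a pseudodistance. Their main distributional result ([1], Theorem 2 and the formula following it) states that consistency alone implies asymptotic normality, and gives the limiting covariance matrix.

The underlying criterion goes back to Jones et al. [2] and was studied further by Fujisawa and Eguchi [3]. Broniatowski, Toma and Vajda [4] considered general parametric models and regression, and Castilla, Jaenada and Pardo [5] treated fixed designs. The proof in [1] expands the estimating function to second order in the parameter. The simplest earlier route known to us is the general first-order argument, for which we refer to Newey and McFadden [6] and Fasano et al. [7]. It controls the averaged Jacobian uniformly over a neighborhood of the true parameter.

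In this paper, we prove the theorem without either expansion. The fitted standardized residual differs from the true one by an explicit linear form in the estimation error, divided by the fitted scale. A scalar difference quotient therefore linearizes the equations exactly. Interchanging two observations then reduces the convergence of the resulting matrix to a statement about the first observation alone. All the constants come from one Gaussian formula.

As in [1], the errors are normal and consistency is a hypothesis. The index return is only required to have a finite positive variance, without which the covariance formula has no meaning. The only limit theorems used are dominated convergence, the ordinary law of large numbers, the central limit theorem and Slutsky's lemma.

Section 2 specifies the model and Section 3 states the results. Section 4 compares the proof with earlier ones and credits its ingredients. The proofs are in Appendix A.

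## 2. The Single Index Model

Let $X_M$ be the return of the index and $X$ the return of an asset. We assume that

$$X=\alpha_0+\beta_0X_M+e, \tag{1}$$

where $e$ is independent of $X_M$ and is normal with mean zero and standard deviation $\sigma_0>0$. The true parameter is $\theta_0=(\alpha_0,\beta_0,\sigma_0)^T$, and $\theta=(\alpha,\beta,\sigma)^T$ ranges over $\Theta=\mathbb R^2\times(0,\infty)$. We write $\mu_M=E(X_M)$ and $\sigma_M^2=\operatorname{Var}(X_M)$. The observations $Z_1,Z_2,\dots$ are independent copies of $Z=(X_M,X)$.

## 3. Minimum Pseudodistance Estimators for the Single Index Model

### 3.1. Definition of the Estimators

Fix $\gamma>0$ and put

$$\phi(s)=s\exp\Big(-\frac{\gamma s^2}{2}\Big),\qquad \chi(s)=\Big(s^2-\frac1{\gamma+1}\Big)\exp\Big(-\frac{\gamma s^2}{2}\Big).$$

For a point $z=(x_M,x)$, let

$$r=\frac{x-\alpha-\beta x_M}{\sigma},\qquad \psi_z(s)=\big(\phi(s),\ \phi(s)x_M,\ \chi(s)\big)^T,\qquad \Psi(z,\theta)=\sigma^2\psi_z(r).$$

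This $\Psi$ is the function in Equation (27) of [1]. The minimum pseudodistance estimators $\widehat\theta=(\widehat\alpha,\widehat\beta,\widehat\sigma)^T$ satisfy

$$\sum_{j=1}^n\Psi(Z_j,\widehat\theta)=0. \tag{2}$$

### 3.2. Asymptotic Normality

Let $\dot\Psi$ be the Jacobian of $\Psi$ with respect to $\theta$, and set

$$A=E\big(\Psi(Z,\theta_0)\Psi(Z,\theta_0)^T\big),\qquad B=E\big(\dot\Psi(Z,\theta_0)\big).$$

**Theorem 1** (Toma and Fulga [1], Theorem 2)**.** *Consider the model (1) with $0<\sigma_M^2<\infty$. Let $\widehat\theta$ be a measurable $\Theta$-valued function of $Z_1,\dots,Z_n$ that satisfies (2) with probability tending to one, and suppose that $\widehat\theta\to\theta_0$ in probability. Then $A$ and $B$ are finite, $B$ is nonsingular, and*

$$\sqrt n\,(\widehat\theta-\theta_0)\to\mathcal N_3(0,V)$$

*in distribution, where*

$$V=B^{-1}A(B^{-1})^T=\sigma_0^2\frac{(\gamma+1)^3}{(2\gamma+1)^{3/2}}
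\begin{pmatrix}
\dfrac{\mu_M^2+\sigma_M^2}{\sigma_M^2}&-\dfrac{\mu_M}{\sigma_M^2}&0\\[2mm]
-\dfrac{\mu_M}{\sigma_M^2}&\dfrac1{\sigma_M^2}&0\\[2mm]
0&0&\dfrac{3\gamma^2+4\gamma+2}{4(2\gamma+1)}
\end{pmatrix}. \tag{3}$$

The theorem covers every consistent choice of solutions. The chosen solution need not minimize the pseudodistance, and it may depend on the order of the observations.

### 3.3. Influence Functions

The proof of Theorem 1 also gives the formulas of [1], Theorem 3. Let $P$ be the law of $Z$, fix $z_0=(x_{M0},x_0)$, and let $P_\varepsilon=(1-\varepsilon)P+\varepsilon\delta_{z_0}$.

**Theorem 2.** *Consider the model (1) with $0<\sigma_M^2<\infty$. Suppose that $\int\Psi(z,\theta_\varepsilon)\,dP_\varepsilon(z)=0$ for small $\varepsilon>0$, and that $\theta_\varepsilon\to\theta_0$ as $\varepsilon\downarrow0$. Then, with $t_0=(x_0-\alpha_0-\beta_0x_{M0})/\sigma_0$,*

$$\lim_{\varepsilon\downarrow0}\frac{\theta_\varepsilon-\theta_0}{\varepsilon}
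=\sigma_0(\gamma+1)^{3/2}
\begin{pmatrix}
\phi(t_0)\big[1-\mu_M(x_{M0}-\mu_M)/\sigma_M^2\big]\\[1mm]
\phi(t_0)(x_{M0}-\mu_M)/\sigma_M^2\\[1mm]
(\gamma+1)\chi(t_0)/2
\end{pmatrix}. \tag{4}$$

The existence of the derivative in (4) is part of the conclusion.

## 4. Comparison with Other Proofs

### 4.1. The Steps That Are Removed

The proof in [1] bounds a second-order Taylor remainder by asserting that all second derivatives of $\Psi$ are bounded. However,

$$\frac{\partial^2\Psi_2}{\partial\beta^2}=\phi''(r)\,x_M^3 .$$

That bound therefore requires a bounded index return, and even the integrability of this derivative at $\theta_0$ requires $E|X_M|^3<\infty$. Second derivatives do not occur in our proof.

The first-order method ([6], Section 3; [7], Section 5) does work with a finite variance, so we do not claim that moment condition as new. It shares with our proof the classical last step, in which a linear system is solved and Slutsky's lemma is applied. Table 1 shows how the work before that step is reduced.

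**Table 1.** The first-order method and the present proof.

| Task | First-order method | Present proof |
|---|---|---|
| Obtain a linear system | Differentiate in three parameters near $\theta_0$ and expand along a random segment | Multiply and divide by the difference of two residuals |
| Check regularity | Verify continuity and a local integrable envelope for the Jacobian | Note that $\phi'$ and $\chi'$ are bounded |
| Show that the matrix converges | Prove or quote a law of large numbers with uniform control near $\theta_0$ | Apply dominated convergence to one observation |

The nonsingularity of $B$ and Formula (3), which are stated without derivation in [1], are also proved here. Both follow from the mean and covariance of one random vector.

### 4.2. Origin of the Ingredients

Writing an increment as a continuous slope times the increment of the argument is Carathéodory's form of the derivative (see [8]). The linearity of the standardized residual in $(\alpha/\sigma,\beta/\sigma,1/\sigma)$ is familiar from Olsen's reparametrization [9].

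The closest precedent that we know for Step 2 below is due to Lafaye de Micheaux and Ouimet [10]. They use symmetry and uniform integrability to obtain $L^1$ laws of large numbers for observations translated by a consistent estimator. They impose a symmetry condition on the estimator, which we avoid by selecting the index with the largest expected error.

Step 3 uses Gaussian integration by parts, also known as Stein's identity [11]. The expression of the limiting matrix as a weighted covariance appears for general parametric models in the influence function calculation of [4].

## 5. Conclusions

In the single index model with normal errors and an index return of finite positive variance, the asymptotic normality of consistent minimum pseudodistance estimators follows from one exact identity and the elementary limit theorems. Averaged over the sample, the identity gives the limit law. Averaged over a contaminated model, it gives the influence functions.

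## Appendix A. Proofs of the Results

For $z=(x_M,x)$, write

$$t=\frac{x-\alpha_0-\beta_0x_M}{\sigma_0},\qquad v=(1,x_M,t)^T,\qquad g(z)=\psi_z(t).$$

Inside expectations these quantities are evaluated at $Z$. Thus $t$ is standard normal and independent of $X_M$, and $E\|v\|^2<\infty$.

**Proof of Theorem 1.**

*Step 1: An exact identity.* The definitions of $t$ and $r$ give

$$\sigma(t-r)=(\alpha-\alpha_0)+(\beta-\beta_0)x_M+(\sigma-\sigma_0)t=v^T(\theta-\theta_0).$$

Consequently,

$$\sigma\big(g(z)-\psi_z(r)\big)=H(z,\theta)(\theta-\theta_0),\qquad H(z,\theta):=\frac{\psi_z(t)-\psi_z(r)}{t-r}\,v^T, \tag{A1}$$

where the quotient means $\psi_z'(t)$ when $r=t$.

The derivatives $\phi'$ and $\chi'$ are bounded, being polynomials times $\exp(-\gamma s^2/2)$. Hence the quotient has norm at most $C\|v\|$, with $C$ depending only on $\gamma$. Also, $r\to t$ as $\theta\to\theta_0$. Thus, for every $z$,

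$$\|H(z,\theta)\|\le C\|v\|^2\ \text{ for all }\theta\in\Theta,\qquad \lim_{\theta\to\theta_0}H(z,\theta)=H(z,\theta_0)=\psi_z'(t)v^T. \tag{A2}$$

*Step 2: Reduction to one observation.* We show that

$$H_n:=\frac1n\sum_{j=1}^nH(Z_j,\widehat\theta)\ \to\ D:=E\,H(Z,\theta_0)\quad\text{in probability}. \tag{A3}$$

For each $n$, choose a nonrandom index $m\le n$ that maximizes $E\|H(Z_m,\widehat\theta)-H(Z_m,\theta_0)\|$. Let $\widetilde\theta$ be the same estimator computed after interchanging $Z_1$ and $Z_m$. The interchange preserves the law of the sample, so $(Z_1,\widetilde\theta)$ has the law of $(Z_m,\widehat\theta)$. Therefore $\widetilde\theta\to\theta_0$ in probability, and

$$E\Big\|H_n-\frac1n\sum_{j=1}^nH(Z_j,\theta_0)\Big\|\le E\big\|H(Z_1,\widetilde\theta)-H(Z_1,\theta_0)\big\|.$$

By (A2), the last integrand tends to zero in probability and is bounded by the integrable variable $2C\|v(Z_1)\|^2$. Its expectation tends to zero by dominated convergence. The law of large numbers for $H(Z_j,\theta_0)$ now gives (A3).

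*Step 3: The constants.* Put $a=\gamma+1$, $b=2\gamma+1$, and

$$u=(0,0,1)^T,\qquad S=tv=(t,\ tX_M,\ t^2)^T,\qquad G=\begin{pmatrix}1&\mu_M\\ \mu_M&\mu_M^2+\sigma_M^2\end{pmatrix}.$$

Then $g=\exp(-\gamma t^2/2)(S-u/a)$.

For $c>0$, let $E_c$ denote expectation when $t$ is centered normal with variance $1/c$, still independent of $X_M$, whose law is unchanged. Comparing normal densities, we have, for every $E_c$-integrable $f=f(X_M,t)$,

$$E\Big[\exp\Big(-\frac{(c-1)t^2}{2}\Big)f\Big]=c^{-1/2}E_cf. \tag{A4}$$

The first four normal moments give $E_cS=u/c$ and $\operatorname{Cov}_cS=\operatorname{diag}(G/c,\,2/c^2)$. Taking $c=a$ in (A4), we get $Eg=0$.

For fixed $x_M$, the derivative of $\psi_z(t)v^T$ in $t$ is $H(z,\theta_0)+gu^T$. Gaussian integration by parts, $EF'(t)=E[tF(t)]$, applied conditionally on $X_M$, therefore gives $D=E(gS^T)$. The boundary terms vanish because the entries of $F$ are polynomials times a Gaussian factor. Using (A4) with $c=a$ and then with $c=b$, we obtain

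$$D=a^{-1/2}\operatorname{Cov}_aS=a^{-3/2}\operatorname{diag}\Big(G,\ \frac2a\Big), \tag{A5}$$

$$K:=E(gg^T)=b^{-1/2}\Big[\operatorname{Cov}_bS+\Big(\frac1b-\frac1a\Big)^2uu^T\Big]=b^{-3/2}\operatorname{diag}\Big(G,\ \frac{2a^2+\gamma^2}{a^2b}\Big). \tag{A6}$$

Since $\det G=\sigma_M^2>0$, the symmetric matrix $D$ is nonsingular.

*Step 4: The limit law.* Whenever (2) holds, summing (A1) over the sample at $\theta=\widehat\theta$ gives

$$H_n\sqrt n\,(\widehat\theta-\theta_0)=\frac{\widehat\sigma}{\sqrt n}\sum_{j=1}^ng(Z_j).$$

By (A3), $H_n$ is invertible with probability tending to one. The central limit theorem and Slutsky's lemma show that $\sqrt n(\widehat\theta-\theta_0)$ has a centered normal limit with covariance

$$\sigma_0^2D^{-1}KD^{-1}=\sigma_0^2\frac{a^3}{b^{3/2}}\operatorname{diag}\Big(G^{-1},\ \frac{2a^2+\gamma^2}{4b}\Big).$$

This is the explicit matrix in (3).

Finally, (A1) and (A2) show that $\theta\mapsto\psi_z(r)$ has Jacobian $-H(z,\theta_0)/\sigma_0$ at $\theta_0$. Hence

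$$\dot\Psi(z,\theta_0)=-\sigma_0H(z,\theta_0)+2\sigma_0\,g(z)u^T.$$

It follows that $B=-\sigma_0D$. Since $A=\sigma_0^4K$, the limiting covariance equals $B^{-1}A(B^{-1})^T$. $\square$

**Proof of Theorem 2.** Integrate (A1) at $\theta=\theta_\varepsilon$ with respect to $P_\varepsilon$. Since $Eg=0$, we obtain

$$\varepsilon\,\sigma_\varepsilon\,g(z_0)=\big[(1-\varepsilon)E\,H(Z,\theta_\varepsilon)+\varepsilon H(z_0,\theta_\varepsilon)\big](\theta_\varepsilon-\theta_0),$$

where $\sigma_\varepsilon$ is the last coordinate of $\theta_\varepsilon$. By (A2) and dominated convergence, the matrix in brackets tends to $D$. Hence $(\theta_\varepsilon-\theta_0)/\varepsilon\to\sigma_0D^{-1}g(z_0)$, which is (4) by (A5). $\square$
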